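# A Direct Correctness Proof for Learning Communicating Automata from MSCs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bollig, Katoen, Kern and Leucker extended Angluin's algorithm L\* to infer communicating finite-state machines (CFMs) from message sequence charts (MSCs). Their main theorem concerns any class of CFMs with a learning setup, that is, with effective closure tests and an exact synthesis function. It states that, if the user answers according to a CFM of the class, the algorithm returns an equivalent CFM. We give a short, self-contained proof. Every rejected hypothesis makes the learner reach a new state of a fixed finite automaton. Hence neither Angluin's theorem nor any comparison of successive hypotheses is needed. The same proof covers the partial-order variant of the algorithm, given computable normal forms and two of the three conditions originally imposed on its domain.

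**Index Terms**—Requirements elicitation, message sequence charts, communicating automata, active learning.

## I. INTRODUCTION

Requirements for a distributed system often start as a collection of scenarios, some wanted and some forbidden. A design, in contrast, assigns an automaton to each process. Bollig, Katoen, Kern and Leucker [3] pass from the first to the second by learning. Their algorithm EXTENDED-L\* asks a user to classify MSCs and to judge proposed CFMs. Their main result [3, Theorem 3] says that, given a learning setup and a user who answers according to a CFM of the class, this dialogue ends with exactly the intended behaviour.

The proof in [3] appeals to the correctness of L\* [2] and asserts that it survives the changes made to the algorithm. Written out in full, this route requires the following facts:

(i) a hypothesis agrees with every entry of its observation table;

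(ii) any automaton that agrees with the table and has no more states is isomorphic to the hypothesis;

(iii) consequently, each hypothesis is larger than its predecessor, even if several words have been inserted at once.

We replace all three by one observation. Fix a finite automaton for the target, and mark the states that are reached by row labels of the table. *The hypothesis is correct on every word whose path visits only marked states.* Inserting the prefixes of a misclassified word therefore marks a new state, and this can happen only finitely often.

The observation is a two-line induction, and we never have to examine the next hypothesis. The algorithm is unchanged, the usual bound on equivalence queries is retained, and no external result is used. We take the synthesis function of a setup to be exact on all its inputs. Remark 1 relates this to the wording of [3] and shows why it is needed.

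*Organization of this paper.* Sections II and III fix notation. Section IV states the algorithm and proves the theorem. Section V treats partial-order learning. Related work and an epilogue follow.

## II. MSCS AND COMMUNICATING AUTOMATA

For a word or language X, let pref(X) and suff(X) be its sets of prefixes and suffixes. The empty word is ε.

### A. Message Sequence Charts

Fix finite sets of processes and messages. For distinct processes p, q and a message m, process p has a send action !(p,q,m) and a receive action ?(p,q,m). These actions form the alphabet Act. A word over Act is *well-formed* if it can be executed on FIFO channels, one for each ordered pair of processes, starting and ending with all channels empty.

A well-formed word w determines an MSC M(w). This is the labelled partial order generated by the order of the events on each process and by placing each send before its receive. We write w ≈ w′ if M(w) and M(w′) are isomorphic or, equivalently, if w and w′ have the same projection on every process. The set Lin(M) of linearizations of an MSC M is an ≈-class. For a set L of well-formed words, [L] denotes its closure under ≈.

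### B. Communicating Finite-State Machines

A CFM 𝒜 has one finite automaton per process, and these communicate through the channels [4]. In [3], messages may also carry control information. The language L(𝒜) consists of the action sequences leading from an initial to a final global state, with channels empty at both ends. We say that 𝒜 *accepts* M if Lin(M) ⊆ L(𝒜). Further details of the model play no role below.

## III. LEARNING REGULAR LANGUAGES

An *observation table* consists of finite sets U, V ⊆ Act\*, both containing ε, and an entry T(w) ∈ {+,−} for each w ∈ (U ∪ U·Act)·V. The elements of V are its *columns*. For u ∈ U ∪ U·Act, define row(u): V → {+,−} by row(u)(v) = T(uv). The table is

- *closed* if, for all u ∈ U and a ∈ Act, row(ua) is the row of a word in U;
- *consistent* if row(u) = row(u′) implies row(ua) = row(u′a) for all u, u′ ∈ U and a ∈ Act.

These conditions make the following deterministic finite automaton (DFA) well defined. It is called the *hypothesis*. Its states are the rows of the words in U, and its initial state is row(ε). For u ∈ U, the letter a leads from row(u) to row(ua). A state r is final if r(ε) = +.

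A DFA is *minimal* if its states are reachable and pairwise inequivalent. We identify isomorphic DFA.

## IV. LEARNING COMMUNICATING FINITE-STATE MACHINES

### A. Learning Setups

Let D be a set of well-formed words, and let ≈_D be the restriction of ≈ to D. Let ⊢ be a relation on subsets of D such that L₁ ⊢ L₂ implies that L₁ is finite and L₂ is nonempty and decidable. Call a language L *admissible* if

- **(C1)** L ⊆ D;
- **(C2)** w ∈ L and w ≈_D w′ imply w′ ∈ L;
- **(C3)** L₁ ⊢ L₂ and L₁ ⊆ L imply L₂ ∩ L ≠ ∅.

By (C1) and (C2), an admissible language satisfies

$$[L]\cap D=L. \tag{1}$$

**Definition 1 (Learning setup [3]).** A triple (D, ⊢, synth) is a *learning setup* for a class ℭ of CFMs if the following hold. For the language of a given DFA, conditions (C1)–(C3) can be tested in this order, and the first failure yields a witness w, (w,w′) or (L₁,L₂), respectively. Moreover, synth is a computable map from the minimal DFA with admissible languages to ℭ, such that

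- **(S1)** L(synth(ℋ)) = [L(ℋ)] for every such DFA ℋ;
- **(S2)** for every 𝒜 ∈ ℭ there is such a DFA ℬ with L(𝒜) = [L(ℬ)].

### B. The Algorithm

Table I shows the algorithm of [3, Tables III and IV]. To *insert* w means to add pref(w) to U.

Missing entries are filled in at the start and after every change of U or V. A word outside D receives −. A word w ∈ D receives the Teacher's verdict on M(w). Verdicts are stored, including those for the MSCs supplied in lines 10 and 13, so no MSC has to be classified twice.

**TABLE I. The algorithm EXTENDED-L\*(D, ⊢, synth)**

```
 1  U := {ε};  V := {ε}
 2  loop
 3     while the table is not both closed and consistent
 4        if row(u) = row(u′) and row(ua)(v) ≠ row(u′a)(v)
             for some u,u′ ∈ U, a ∈ Act, v ∈ V:  add av to V
 5        if row(ua) is not the row of a word in U
             for some u ∈ U, a ∈ Act:  add ua to U
 6     H := the hypothesis of the table
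 7     if L(H) fails (C1) with witness w:  insert w
 8     else if it fails (C2) with witness (w,w′):  insert w and w′
 9     else if it fails (C3) with witness (L₁,L₂):  insert all of L₁
10        if all words of L₁ are positive:  obtain a positive MSC M
             with Lin(M) ∩ L₂ ≠ ∅, and insert some w ∈ Lin(M) ∩ L₂
11     else submit synth(H) to the Oracle
12        if it is approved:  return synth(H)
13        else obtain a counterexample M, and insert some w ∈ Lin(M) ∩ D
```

The Teacher and the Oracle *conform with* 𝒜 if they behave as follows. An MSC is classified as positive exactly if 𝒜 accepts it. The request in line 10 is met whenever a suitable MSC exists. A submitted CFM 𝒜′ is approved if L(𝒜′) = L(𝒜). Otherwise, the counterexample is an MSC accepted by exactly one of 𝒜 and 𝒜′.

### C. Correctness

**Theorem 1 ([3, Theorem 3]).** *Let (D, ⊢, synth) be a learning setup for ℭ, and let the Teacher and the Oracle conform with 𝒜 ∈ ℭ. Then every run of EXTENDED-L\* returns a CFM 𝒜′ ∈ ℭ with L(𝒜′) = L(𝒜). It builds at most n hypotheses, where n is the number of states of the minimal DFA for L(𝒜) ∩ D.*

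*Proof:* Put K = L(𝒜) ∩ D. By (S2) and (1), K is regular and admissible, and L(𝒜) = [K]. An entry T(w) is + exactly if w ∈ K. We may thus extend rows to all words by letting row(w)(v) = + iff wv ∈ K.

Let ℬ be the minimal DFA for K, and let q(w) be the state it reaches on w. For fixed V, row(w) depends only on q(w). Call the states q(u) with u ∈ U *marked*. Whenever a hypothesis ℋ is built, we have:

> **(★)** If the path of w in ℬ visits only marked states, then ℋ reaches row(w) on w. In particular, w ∈ L(ℋ) iff w ∈ K.

Indeed, ℋ starts in row(ε). Suppose that it reaches row(x) on x, and that q(x) = q(u) with u ∈ U. Then row(x) = row(u), so the next letter a leads to row(ua) = row(xa).

*1) ℋ is minimal, so line 11 may apply synth.* Every marked state is reachable through marked states, because line 5 marks a successor of a marked state and an insertion marks a whole path from q(ε). By (★), all states of ℋ are reachable. Two states that differ in column ε are inequivalent. If they differ in a column av, their a-successors differ in the older column v, so they are inequivalent by induction.

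*2) If ℋ is rejected, an inserted word lies in exactly one of L(ℋ) and K.*

- In line 7, w belongs to L(ℋ) but not to D ⊇ K.
- In line 8, L(ℋ) contains exactly one of w and w′, whereas K contains both or neither.
- In lines 9–10, L₁ ⊆ L(ℋ) and L₂ ∩ L(ℋ) = ∅. If L₁ ⊈ K, we are done. Otherwise K meets L₂ by (C3), so the requested MSC exists. The inserted word then lies in L(𝒜) ∩ L₂ ⊆ K ∖ L(ℋ).
- In line 13, by (S1), Lin(M) lies in exactly one of [L(ℋ)] and [K]. Hence it meets D. By (1), each word of Lin(M) ∩ D lies in exactly one of L(ℋ) and K.

*3) Counting.* By 2) and (★), the insertions that follow a rejection mark a new state. So does line 5, since a new row requires a new state. As q(ε) is marked initially, these events occur at most n − 1 times in total.

Line 4 separates q(u) from q(u′), and so strictly refines the partition of the states of ℬ by their rows. It is therefore executed at most n − 1 times as well.

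Thus the run ends after at most n hypotheses. It can end only in line 12, with a CFM in ℭ that is equivalent to 𝒜. ∎

*A note on the complexity.* Suppose that each rejection adds at most ℓ ≥ 1 words to U. The count above gives |U| ≤ ℓn and |V| ≤ n. Hence there are at most (1 + |Act|)ℓn² membership queries and at most n equivalence queries.

**Remark 1.** In place of (S1) and (S2), Definition 8 of [3] asks that each 𝒜 ∈ ℭ have a ℬ with [L(ℬ)] = L(synth(ℬ)) = L(𝒜), and adds that synth is injective. We understand injectivity to mean that DFA with different languages yield CFMs with different languages. The two formulations are then equivalent. Taking 𝒜 = synth(ℋ) forces L(ℬ) = L(ℋ), which gives (S1). Conversely, (S1) and (1) give injectivity. Property (S1) is also how synth is specified in the proofs of [3, Theorems 4 and 7].

Merely syntactic injectivity would make the theorem false. Let x = !(p,q,m)?(q,p,m), let D = {x, xx}, and let ⊢ be empty. Let ℭ consist of a target 𝒜 with language [{xx}] and three distinct CFMs with language {x}. Map the DFA for {xx} to 𝒜, and the DFA for the other three subsets of D bijectively to the other CFMs. If the Oracle always answers M(x), all entries remain negative and the empty hypothesis recurs forever.

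## V. PARTIAL-ORDER LEARNING

To save space, [3, Section V] stores normal forms in the table. For u ∈ pref(D), let pnf(u) be the lexicographically least u′ such that uz ≈_D u′z for some z. For all other u, let pnf(u) be a receive action. Dually, for v ∈ suff(D), let snf(v) be the least v′ such that zv ≈_D zv′ for some z. For all other v, let snf(v) be a send action.

The algorithm PO-EXTENDED-L\* adds pnf(u) to U in place of u, and snf(v) to V in place of v. In line 10, the verdict on w ∈ L₁ is read from the entry of pnf(w).

The sets added to U need no longer be prefix-closed, as the classical analysis requires. For example, let D contain all well-formed words, and let a < b be sends of different processes. The prefixes of ba then become ε, b and ab. Marking is unaffected by this.

**Theorem 2 (cf. [3, Theorem 9]).** *In the setting of Theorem 1, suppose that pnf and snf are computable and that, for all words,*

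- **(N1)** *uv ∈ D and uz ≈_D u′z imply u′v ∈ D;*
- **(N2)** *uv ∈ D and zv ≈_D zv′ imply uv′ ∈ D.*

*Then the conclusions of Theorem 1 hold for PO-EXTENDED-L\*.*

*Proof:* We first show that, for all u and v,

$$\mathrm{pnf}(u)\,v\in K \iff uv\in K \iff u\,\mathrm{snf}(v)\in K. \tag{2}$$

Put u′ = pnf(u). If u ∉ pref(D), neither uv nor u′v is in D, since no well-formed word begins with a receive. Otherwise uz ≈_D u′z for some z, so u and u′ have the same projections. Applying (N1) in both directions gives uv ∈ D iff u′v ∈ D. If both are in D, they are equivalent, and (C2) for K yields the first equivalence. The second is symmetric, using (N2) and the fact that no well-formed word ends with a send.

Since ℬ is minimal, (2) gives q(pnf(u)) = q(u). It also shows that column snf(v) has the same entries as column v. The proof of Theorem 1 uses the added words only through the states they mark and the entries of their columns, so it applies unchanged. ∎

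A third condition is assumed in [3], namely that uv ∉ D implies u ∉ pref(D) or v ∉ suff(D). Dropping it is useful, because it fails for the set of all well-formed words: take a single send for u and let v = ε.

## VI. RELATED WORK

*Learning from MSCs.* The algorithms, learning setups and correctness statements are due to Bollig et al. [3]. So is the opening step of our proof, which identifies the table entries with a regular language. The idea of letting the learner produce counterexamples from known closure properties is central to [3]. It also appears in the learning with advice of Fica and Otop [6].

*Proofs of L\*.* Steps (i) and (ii) of the introduction, and the growth argument based on them, are Angluin's [2]. Her result on closed and consistent tables remains the core of the recent Lean verification by Mascherbauer and Aichernig [10]. The induction in (★) is the one she uses to show that a row label leads to its own row. Our point is that it applies to every word whose path stays among marked states, and that this alone gives progress.

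Counting marked states and blocks of a partition is an elementary instance of the finiteness arguments in the categorical treatments of Urbat and Schröder [12], van Heerdt et al. [7], and Colcombet, Petrişan and Stabile [5]. These are the closest proofs that we know, and we do not claim the measure as new. The difference lies in the treatment of counterexamples. In [5], the hypotheses before and after an insertion are compared. In [7], an insertion is shown to destroy closedness or consistency. Statement (★) makes both steps unnecessary. The value of having a word for each live target state was already recognized by Angluin in [1].

*Other treatments of counterexamples.* Kearns and Vazirani [9] locate a prefix of a counterexample that represents a new state, an idea closely related to (★). Rivest and Schapire [11] extract a distinguishing suffix, and Isberner and Steffen [8] give an abstract framework for such searches. The algorithm L# [13] works with observation trees. These methods obtain progress by analysing the counterexample within the algorithm. EXTENDED-L\* performs no such analysis, and our proof does not add one.

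## VII. EPILOGUE

The correctness of EXTENDED-L\* comes down to the fact that a hypothesis can err only on a word that leaves the marked part of the target automaton. This fact is insensitive to who supplies the word, how many words accompany it, and whether they are stored in normal form.

Whether a particular class of CFMs has a learning setup is a separate question. It is studied in [3] by means of realizability theorems for MSC languages, which we neither use nor reprove.
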